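# Correcting biased mini-batches by additional sampling: tight dimension-free bounds for smooth Lipschitz losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a non-convex expected loss when gradients are available only on biased samples. Each training sample follows the target distribution with probability $\alpha\le 1/2$ and is arbitrary otherwise. The only unbiased information is the outcome of non-monotone acceptance tests, each made on one fresh additional sample. The losses are nonnegative, have initial value at most $\Delta$, and have $L$-Lipschitz gradients of norm at most $G$.

We show that these one-bit outcomes suffice to find an $\varepsilon$-stationary point with a number of oracle calls independent of the dimension and of the size of the data set. A trust-region method uses $O(\varepsilon^{-5}\log(1/\alpha))$ tests and $O(\alpha^{-1}\varepsilon^{-3})$ training samples, however the bias changes during the run. If the bias is fixed, a reweighting method uses $O(\varepsilon^{-4}\log(1/\alpha))$ tests, independently of $L$ and $\Delta$. For $G^2\le L\Delta$ and small $\varepsilon$, all three bounds are optimal up to constants among randomized methods that do not store samples and make subexponentially many evaluations. Under the same restrictions, we determine the optimal number of tests for every number of changes of the bias. Monotone tests do not suffice, whatever their number.

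## 1 Introduction

Training a model usually amounts to solving

$$\min_{w\in\mathbb R^n} f(w)\triangleq \mathbb E_{\xi\sim P}\, f_\xi(w), \tag{1}$$

where $f_\xi$ is the possibly non-convex loss on the sample $\xi$ and $P$ is the target distribution. A finite sum corresponds to the uniform distribution on $\{1,\dots,N\}$. Stochastic methods replace $\nabla f$ by an average over a mini-batch, and their theory generally assumes that the batch is drawn from $P$ or from a known reweighting of $P$. This fails when data are filtered, mixed with synthetic examples, or supplied by unreliable clients. The average then estimates the gradient of a different function, and a larger batch does not help.

The trust-region method ASNTR of Krejić, Krklec Jerinkić, Martínez and Yousefi [1] is an exception, since its batches may be chosen arbitrarily. Each trial point must pass a non-monotone test on an independent *additional sample*, which can have size one. The convergence proof has two cases: either the batch grows to the whole data set, or eventually every individual loss passes the test. Both rely on the sum being finite. This leaves open whether such tests can remove the bias without a return to the full sample, and how many are needed.

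In this work, we answer these questions for losses that satisfy $f_\xi\ge0$, $f_\xi(0)\le\Delta$ and $\|\nabla f_\xi\|\le G$, and have $L$-Lipschitz gradients. Training samples come from unknown laws $Q\ge\alpha P$ with $\alpha\le1/2$, so most of them may be arbitrary. An additional sample reveals only whether a trial point is accepted. Suppose that $Q$ changes, possibly adversarially, at most $S-1$ times. We prove that the optimal number of tests for reaching $\|\nabla f(w)\|\le\varepsilon$ with probability $2/3$, uniformly over the dimension, is

$$\Theta\!\left(\min\Big\{S,\ \frac{L\Delta}{G\varepsilon}\Big\}\ \frac{G^4}{\varepsilon^4}\,\log\frac1\alpha\right). \tag{2}$$

Here $G^2\le L\Delta$ and $\varepsilon\le c_0G^3/(L\Delta)$. The optimum is over methods that discard each sample after use and evaluate losses at no more than $\exp(cG^2\varepsilon^{-2}\log(1/\alpha))$ points. The constants $c$ and $c_0$ are absolute. The lower bound remains true if additional samples reveal exact loss values.

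Thus a small proportion of good data costs only a logarithmic factor in tests. A fixed bias is corrected at a price that does not depend on $L$ or $\Delta$, and this price is paid again after each change, up to $L\Delta/(G\varepsilon)$ times. For $S=\infty$, our first method attains (2) with $O(L\Delta G/(\alpha\varepsilon^3))$ training samples. In the same parameter range, no dimension-free method that discards its samples can use fewer.

**Literature review.** The additional sampling rule of [1] adapts the line-search rule of [2]. Other stochastic trust-region methods require models that are accurate with a prescribed probability [3]. Under a persistent gradient error, the guarantees in [4, 5] concern a neighborhood of stationarity. With unbiased gradients, stochastic gradient descent needs $O(\varepsilon^{-4})$ samples [6] and variance reduction needs $O(\varepsilon^{-3})$ [7, 8]. Both rates are optimal under their respective assumptions [9]. With function values alone, the complexity grows with the dimension [10].

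Several works combine unreliable data with a small trusted source. The semi-verified model of [11] permits a majority of arbitrary data, with an error that depends on the fraction of good data. Zeno [12] ranks candidate gradients by their decrease of a validation loss, and [13] learns sample weights from validation gradients. The methods in [14, 15] combine surrogate or partial gradients with function values. We are not aware of earlier tight bounds for the non-convex problem considered here.

Our proofs use several known ideas. Projecting a linear estimate onto a set of small Gaussian width, and using random thresholds, are standard in one-bit estimation [16, 17]. Such projections also give rates with fourth-root dependence on the sample size in locally private query release [19], following [18]. The dyadic schedule is a form of nested variance reduction [8]. The second method uses multiplicative weights as in [20], with Catoni's factor [21]. The hard function belongs to the family of chains of [22]. We use the gate and radial map of [23], confine the noise to one link as in [9], and count information as in adaptive sensing [24]. The added ingredient is a hidden selection variable for each link. It makes the training gradients carry no information on the next descent direction, although a fraction $\alpha$ of them is genuine.

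**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$, and $\mathrm{KL}$ for relative entropy. The inequality $Q\ge\alpha P$ is understood setwise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $0<\varepsilon\le G$ and

$$\ell\triangleq\log(1/\alpha),\qquad \kappa\triangleq L\Delta/(G\varepsilon).$$

**Outline of the paper.** Section 2 describes the oracles and the two methods. Section 3 contains their analysis, including almost sure convergence when $\alpha$ is unknown. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 The algorithms

A method knows $n,G,L,\Delta,\alpha,\varepsilon$ and $S$. It accesses the problem in two ways.

- In a *training request*, it submits a finite nonempty list of points. The environment chooses a law $Q$, which may depend on the problem, the past and the list. It draws $\xi\sim Q$ and returns $f_\xi$ and $\nabla f_\xi$ at these points. The sample is then discarded.
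- In a *test*, it submits two points $w,w'$ and an allowance $\vartheta\ge0$. A fresh independent $\xi\sim P$ is drawn, and the method learns only whether

$$f_\xi(w')\le f_\xi(w)+\vartheta. \tag{3}$$

Condition (3) is the additional sampling test of [1], with sample size one and without its gradient term. We say that there are at most $S$ *regimes* if $Q$ changes at most $S-1$ times. The value $S=\infty$ is allowed.

Both methods use tests through the following *probe* at a point $w$. Draw independent $z\sim N(0,I_n)$ and $\tau\sim\mathrm{Exp}(1)$. Perform (3) with $w'=w+hz$ and $\vartheta=hG\tau$, and set

$$\tilde g\triangleq\begin{cases}2Ge^{\tau}z&\text{if the test fails},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

We take $h=\varepsilon/(2LnD)$, where $D$ is the total number of probes in the run. This is the only parameter that depends on $n$.

A probe has variance proportional to $n$, but its variance in any fixed direction is $O(G^2)$. The first method therefore uses probes only to choose among weighted averages of the batch. Its parameters are

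$$J=\lceil\log_2(8G/\varepsilon)\rceil,\qquad \delta=2^{-J}G/L,\qquad K=\lceil 4\Delta/(\varepsilon\delta)\rceil,$$

and, for $j=0,\dots,J$,

$$r_j=2^{-j}G,\quad \varepsilon_j=\frac{2^{-j/8}\varepsilon}{1000},\quad b_j=\Big\lceil \frac{r_j^2}{\varepsilon_j^2}\Big\rceil,\quad N_j=\Big\lceil\frac{2b_j}{\alpha}\Big\rceil,\quad D_j=\Big\lceil\frac{\ell G^2r_j^2}{\varepsilon_j^4}\Big\rceil .$$

Iteration $k$ has *level* $0$ if $2^J$ divides $k$. Otherwise, $k$ is an odd multiple of $2^{J-j}$ for exactly one $j\in\{1,\dots,J\}$. It then has level $j$, and its *parent* $k'=k-2^{J-j}$ has a smaller level.

**Algorithm 1** (trust-region method with weighted batches)

Set $w_0=0$. For $k=0,\dots,K-1$, with $j$ the level of $k$:

1. Request $N_j$ training samples $\xi_i$. If $j=0$, set $a_i=\nabla f_{\xi_i}(w_k)$ and $c_k=0$. Otherwise, set $a_i=\nabla f_{\xi_i}(w_k)-\nabla f_{\xi_i}(w_{k'})$ and $c_k=g_{k'}$.
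2. Form $\mathcal C_k=c_k+\{\sum_i\omega_ia_i:\ 0\le\omega_i\le1/b_j,\ \sum_i\omega_i=1\}$.
3. Let $\bar g_k$ be the average of $D_j$ probes at $w_k$, and set $g_k=\Pi_{\mathcal C_k}(\bar g_k)$.
4. Choose any symmetric $B_k$ with $\|B_k\|\le L$. Find $p_k$ with $\|p_k\|\le\delta$ that decreases the model $g_k^Tp+\frac12p^TB_kp$ at least as much as the Cauchy point. Set $w_{k+1}=w_k+p_k$.

Return $\hat w$, chosen uniformly from $w_0,\dots,w_{K-1}$.

Step 3 is a convex quadratic program in the weights, which are chosen anew for every batch. When $Q$ is fixed, one can instead learn a single weight function $W_k(\xi)$. The second method does so with one test per iteration. Its parameters are

$$\eta=\frac{\varepsilon^2}{512G^4},\quad \gamma=8\eta^2G^4,\quad K=\Big\lceil\frac{32\ell}{\eta\varepsilon^2}\Big\rceil,\quad s=\frac{\alpha^2\varepsilon^2}{16LG^2},\quad M=\Big\lceil\frac{32\Delta}{s\alpha^2\varepsilon^2}\Big\rceil .$$

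**Algorithm 2** (reweighting for a fixed bias)

Set $W_0\equiv\alpha$. For $k=0,\dots,K-1$:

1. From $x_0=0$, make $M$ steps $x_{i+1}=x_i-sW_k(\xi_i)\nabla f_{\xi_i}(x_i)$ on fresh training samples. Choose $w_k$ uniformly from $x_0,\dots,x_{M-1}$.
2. Make one probe $\tilde g_k$ at $w_k$, and define $u_k(\xi)=\eta\,\tilde g_k^T\nabla f_\xi(w_k)$.
3. Define $W_{k+1}=\min\{1,\ e^{-\gamma}(1+u_k+u_k^2/2)W_k\}$.

Return $\hat w$, chosen uniformly from $w_0,\dots,w_{K-1}$.

The function $W_k$ is represented by the earlier points and probes. To evaluate it on a new sample, the method adds $w_0,\dots,w_{k-1}$ to the list in its training request.

## 3 Convergence analysis

We make the following assumptions.

**Assumption 1.** The map $(\xi,w)\mapsto f_\xi(w)$ is measurable. For every $\xi$, we have $f_\xi\ge0$, $f_\xi(0)\le\Delta$ and $\|\nabla f_\xi\|\le G$, and $\nabla f_\xi$ is $L$-Lipschitz continuous.

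**Assumption 2.** Every training law satisfies $Q\ge\alpha P$, where $0<\alpha\le1/2$.

For a finite sum, Assumption 2 says that each index has probability at least $\alpha/N$. In general, it gives $Q=\alpha P+(1-\alpha)Q'$ for some law $Q'$. Training samples can therefore be generated as follows. An independent coin declares a sample *clean* with probability $\alpha$, in which case it is the next term of an i.i.d. sequence from $P$. Otherwise, it is drawn from $Q'$.

We call a probe *ideal* if the failure of the test in (4) is replaced by the event $z^T\nabla f_\xi(w)>G\tau$.

**Lemma 1.** *Suppose that Assumption 1 holds. An ideal probe at $w$ satisfies*

$$\mathbb E\,\tilde g=\nabla f(w),\qquad \mathbb E\,(a^T\tilde g)^2\le16G^2\|a\|^2\quad\text{for all }a\in\mathbb R^n.$$

*Replacing all probes of a run by ideal ones changes $\mathbb E\|\nabla f(\hat w)\|$ by at most $\varepsilon/4$.*

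**Proof.** Condition on $\xi$ and write $\nabla f_\xi(w)=G\varsigma v$ with $\|v\|=1$ and $\varsigma\in[0,1]$. Decompose $z=xv+z^\perp$, where $x\sim N(0,1)$ is independent of $z^\perp$. Then

$$\tilde g=yxv+yz^\perp,\qquad y\triangleq 2Ge^\tau\mathbf 1\{\tau<\varsigma x\}. \tag{5}$$

Integration over $\tau$ gives $\mathbb E(y|x)=2G\varsigma x_+$ and $\mathbb E(y^2|x)=4G^2(e^{\varsigma x_+}-1)\le4G^2e^x$. Hence $\mathbb E(yx)=G\varsigma$. Since $\mathbb Ee^x=\sqrt e$ and $\mathbb E(x^2e^x)=2\sqrt e$,

$$\mathbb E\,y^2\le16G^2,\qquad \mathbb E(y^2x^2)\le16G^2. \tag{6}$$

The vector $z^\perp$ is centered and independent of $(x,y)$, so the two moment statements follow.

The real and ideal tests disagree only if $\tau$ lies in an interval of length at most $Lh\|z\|^2/(2G)$. The density of $\tau$ is at most one, so this has probability at most $Lhn/(2G)$. Couple the two runs until their first disagreement. They differ with probability at most $DLhn/(2G)=\varepsilon/(4G)$, and $\|\nabla f\|\le G$. ∎

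Next, we bound the error $e_k\triangleq\|g_k-\nabla f(w_k)\|$ of Algorithm 1.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and that the probes are ideal. If iteration $k$ has level $j$, then $\mathbb Ee_k\le8\varepsilon_j+\mathbb Ee_{k'}$, where $e_{k'}\triangleq0$ for $j=0$.*

**Proof.** Condition on the past and write $r,b$ for $r_j,b_j$. Put $g=\nabla f(w_k)$ and $\mathcal A=\mathcal C_k-c_k$. All $a_i$ have norm at most $r$. For $j\ge1$, this follows from $\|w_k-w_{k'}\|\le2^{J-j}\delta=r/L$.

Let $\bar a$ be the mean of $a_i$ under $P$. The number of clean samples is binomial with mean at least $2b$. By Chebyshev's inequality, it is smaller than $b$ with probability at most $\min\{1,2/b\}\le\sqrt{2/b}$. In that case we use $\mathrm{dist}(\bar a,\mathcal A)\le2r$. Otherwise, $\mathcal A$ contains the average over the next $b$ terms of the clean sequence. The expected distance of this average from $\bar a$ is at most $r/\sqrt b$. As $\|g-c_k-\bar a\|=e_{k'}$,

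$$\mathbb E\,\mathrm{dist}(g,\mathcal C_k)\le e_{k'}+4r/\sqrt b\le e_{k'}+4\varepsilon_j. \tag{7}$$

Now condition also on the batch. Let $g^*=\Pi_{\mathcal C_k}(g)$ and $\psi(v)=\max_{a\in\mathcal A}v^Ta$. Projections are firmly nonexpansive, so

$$\|g_k-g^*\|^2\le(\bar g_k-g)^T(g_k-g^*)\le\psi(\bar g_k-g)+(\bar g_k-g)^T(c_k-g^*).$$

The last term has mean zero. By (5), $\bar g_k-g=U+V$, where $U$ is the average of the vectors $y_lx_lv_l-g$ over the probes and $V$ is the average of the vectors $y_lz_l^\perp$. From (6),

$$\mathbb E\psi(U)\le r\,\mathbb E\|U\|\le4Gr/\sqrt{D_j}.$$

Given all $v_l,x_l,y_l$, the vector $V$ is centered Gaussian with covariance at most $\sigma^2I$, where $\sigma^2=D_j^{-2}\sum_ly_l^2$. For $\lambda>0$, convexity and the bound $\omega_i\le1/b$ give

$$e^{\lambda\psi(V)}\le \frac1b\sum_{i=1}^{N_j}e^{\lambda V^Ta_i}.$$

The conditional mean of $\psi(V)$ is therefore at most $\lambda^{-1}\log(N_j/b)+\lambda\sigma^2r^2/2$. Optimize over $\lambda$ and use $N_j/b\le3/\alpha$ and $\mathbb E\sigma\le4G/\sqrt{D_j}$. Since $\psi$ is subadditive and $\ell\ge\log2$,

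$$\mathbb E\|g_k-g^*\|^2\le\frac{4Gr}{\sqrt{D_j}}\Big(1+\sqrt{2\log(3/\alpha)}\Big)\le16Gr\sqrt{\ell/D_j}\le16\varepsilon_j^2 .$$

Together with (7), this proves the claim. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, with any number of regimes. Algorithm 1 returns $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon$. It uses*

$$O\Big((1+\kappa)\frac{\ell G^4}{\varepsilon^4}\Big)\ \text{tests}\qquad\text{and}\qquad O\Big((1+\kappa)\frac{G^2}{\alpha\varepsilon^2}\Big)\ \text{training samples},$$

*and each training sample is evaluated at no more than two points.*

**Proof.** Consider ideal probes. Levels decrease strictly along a chain of parents, so Lemma 2 gives $\mathbb Ee_k\le8\sum_j\varepsilon_j\le\varepsilon/8$.

The model value at the Cauchy point is at most $-\delta\|g_k\|+L\delta^2/2$. Thus $g_k^Tp_k\le-\delta\|g_k\|+L\delta^2$, and the smoothness of $f$ yields

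$$f(w_{k+1})\le f(w_k)-\delta\|\nabla f(w_k)\|+2\delta e_k+\tfrac32L\delta^2 .$$

Summing over $k$ and using $L\delta\le\varepsilon/8$, we obtain

$$\mathbb E\|\nabla f(\hat w)\|\le\frac{\Delta}{K\delta}+\frac\varepsilon4+\frac{3\varepsilon}{16}\le\frac{3\varepsilon}4 .$$

Lemma 1 gives the bound for real probes.

Since $K\le1+4\kappa2^J$, at most $2^j(2+4\kappa)$ iterations have level $j$. Also $r_j\ge\varepsilon/16$, so the arguments of the ceilings in $b_j$ and $D_j$ exceed one. Hence

$$D_j=O(2^{-3j/2}\ell G^4/\varepsilon^4),\qquad N_j=O\big(2^{-7j/4}G^2/(\alpha\varepsilon^2)\big).$$

Both totals are bounded by convergent geometric series. ∎

We turn to Algorithm 2. For later use, we allow $Q$ to dominate only an approximation $P'$ of the target. Under Assumption 2, one takes $P'=P$ and $\beta=0$.

**Theorem 2.** *Suppose that Assumption 1 holds and that the training law is a fixed $Q\ge\alpha P'$, where $P'$ is a probability law and $0<\alpha\le1/2$. Let*

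$$\beta\triangleq\sup_{\|w\|\le MsG}\|\mathbb E_{P'}\nabla f_\xi(w)-\nabla f(w)\|.$$

*Algorithm 2 returns $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|\le\frac34\varepsilon+\sqrt{2G\beta}$. It uses $K=O(\ell G^4/\varepsilon^4)$ tests and at most $K^2M$ gradient evaluations.*

**Proof.** The counts follow from the description of the method. Again consider ideal probes.

Given the past, $H_k(w)\triangleq\mathbb E_Q(W_k(\xi)f_\xi(w))$ is nonnegative, satisfies $H_k(0)\le\Delta$, and has an $L$-Lipschitz gradient. Step 1 uses unbiased estimates of $\nabla H_k$ of norm at most $G$, so

$$\mathbb EH_k(x_{i+1})\le\mathbb EH_k(x_i)-s\,\mathbb E\|\nabla H_k(x_i)\|^2+Ls^2G^2/2.$$

Summing over $i$ gives

$$\mathbb E\|\nabla H_k(w_k)\|^2\le\frac{\Delta}{sM}+\frac{LsG^2}{2}\le\frac{\alpha^2\varepsilon^2}{16}. \tag{8}$$

Let $W^*=\alpha\,dP'/dQ\in[0,1]$ and define

$$\Phi(W)\triangleq\mathbb E_Q\big(W^*\log(W^*/W)-W^*+W\big)\ge0 .$$

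Then $\Phi(W_0)=\alpha\,\mathrm{KL}(P'\|Q)\le\alpha\ell$. Put $W^+=e^{-\gamma}(1+u_k+u_k^2/2)W_k>0$. The function $x\mapsto x-W^*\log x$ is nondecreasing on $[1,\infty)$, so $\Phi(W_{k+1})\le\Phi(W^+)$.

For every real $u$, we have $(1+u+u^2/2)(1-u+u^2/2)\ge1$. This implies $\log(1+u+u^2/2)\ge u-u^2/2$, and therefore

$$\Phi(W_{k+1})-\Phi(W_k)\le\mathbb E_Q(W^+-W_k)-\alpha\,\mathbb E_{P'}(u_k-u_k^2/2-\gamma).$$

Take the expectation over the probe and write $g=\nabla f(w_k)$. By Lemma 1, $u_k(\xi)$ has mean $\eta g^T\nabla f_\xi(w_k)$ and second moment at most $2\gamma$. Since $e^{-\gamma}(1+\gamma)\le1$, the first term contributes at most

$$\eta\|g\|\|\nabla H_k(w_k)\|\le\frac{\alpha\eta}2\|g\|^2+\frac{\eta}{2\alpha}\|\nabla H_k(w_k)\|^2 .$$

Since $\|w_k\|\le MsG$, the second contributes at most $-\alpha\eta\|g\|^2+\alpha\eta G\beta+2\alpha\gamma$. Summing over $k$ and using (8), we get

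$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2\ell}{\eta K}+\frac{\varepsilon^2}{16}+32\eta G^4+2G\beta\le\frac{3\varepsilon^2}{16}+2G\beta .$$

Jensen's inequality and Lemma 1 complete the proof. ∎

Asymptotic convergence does not require knowledge of $\alpha$.

**Corollary 1.** *Suppose that Assumption 1 holds. For $j\ge1$, let $\hat w_j$ be the output of a run with $2^{-j}G$ and $1/(j+1)$ in place of $\varepsilon$ and $\alpha$.*

*(i) If Assumption 2 holds for some $\alpha$, then Algorithm 1 gives $\nabla f(\hat w_j)\to0$ almost surely.*

*(ii) If $Q$ is fixed and $P$ is absolutely continuous with respect to $Q$, then Algorithm 2 gives $\mathbb E\|\nabla f(\hat w_j)\|\to0$.*

**Proof.** In case (i), Theorem 1 applies for all large $j$, so $\sum_j\mathbb E\|\nabla f(\hat w_j)\|<\infty$.

In case (ii), let $A_j=\{dP/dQ\le(j+1)/2\}$, so that $P(A_j)\to1$. Once $P(A_j)\ge1/2$, Theorem 2 applies with $P'=P(\cdot|A_j)$ and $\beta\le2G(1-P(A_j))$. ∎

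Theorem 2 also covers a changing bias, provided that the changes are few or that samples can be kept.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold. A point with $\|\nabla f(\hat w)\|\le\varepsilon$ can be found with probability at least $2/3$ using*

*(i) $O(S\ell G^4/\varepsilon^4)$ tests, if there are at most $S<\infty$ regimes;*

*(ii) $O(\ell G^4/\varepsilon^4)$ tests for any $S$, if a finite pool of training samples, of size depending on $n$, may be stored and evaluated later.*

**Proof.** (i) Run Algorithm 2 a total of $12S$ times with accuracy $\varepsilon/4$, and then return one of the outputs uniformly at random. Fewer than $S$ runs contain a change of $Q$. A run without a change coincides with a run in which its first training law is kept throughout. By Theorem 2 and Markov's inequality, a given run has no change and fails with probability at most $1/4$. The total failure probability is at most $1/12+1/4$.

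(ii) Store $N$ samples and let $\hat Q$ be their empirical law. Let $P'$ be the empirical law of the first $N'=\lceil\alpha N/2\rceil$ terms of the clean sequence. With probability tending to one as $N\to\infty$, these terms belong to the pool, and then $\hat Q\ge(\alpha/2)P'$.

Run Algorithm 2 on $\hat Q$ with parameters $\alpha/2$ and $\varepsilon/3$. If the ball in Theorem 2 has a $\varrho$-net of $Z$ points, then $\mathbb E\beta\le2L\varrho+ZG/\sqrt{N'}$. Taking $\varrho$ small and then $N$ large gives $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon/3$. Markov's inequality concludes the proof. ∎

## 4 Lower bounds

We first show that the allowance in (3) cannot be removed.

**Proposition 1.** *There are two problems satisfying Assumptions 1 and 2, with $n=1$, $\alpha=1/2$ and $S=1$, with the following property. Any method that uses only training requests and tests with $\vartheta=0$ finds a point with $|f'(\hat w)|\le1/3$ with probability at most $1/2$ on one of them.*

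**Proof.** Let $\phi_\pm(w)=\sqrt{1+(w\pm1)^2}$. Let $P_+$ be uniform on the losses $\{2\phi_+,\phi_-\}$ and $P_-$ be uniform on $\{\phi_+,2\phi_-\}$. In both problems, take $Q=(P_++P_-)/2$. A test with $\vartheta=0$ is unchanged when the loss is multiplied by a positive number. The output therefore has the same law in both problems.

The objectives $f_\pm$ satisfy $\phi_\pm'=\frac43f_\pm'-\frac23f_\mp'$. Since $\max\{|\phi_+'|,|\phi_-'|\}\ge1/\sqrt2>2/3$ everywhere, no point is successful for both. ∎

From now on, we give the method a stronger oracle than (3). In a *value request*, it submits a finite nonempty list of points and receives their exact losses on a fresh $\xi\sim P$. We count each point as one *target value*, so a test can be simulated with two target values. Budgets are deterministic bounds that hold for every sequence of replies. The output counts as a last submitted list.

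We begin with the distribution that hides one direction. Fix $\alpha_0\in(0,1/2]$ and $R\ge R_0$, where $R_0$ is a sufficiently large absolute constant. Let $a\sim N(0,1)$, choose $\lambda\ge0$ with $\Pr(a\ge\lambda)=\alpha_0$, and put

$$\mu\triangleq\mathbb E(a\,|\,a\ge\lambda),\qquad d\triangleq\lceil\mu^2R^2\rceil .$$

We have $\mu\ge\max\{\lambda,\sqrt{2/\pi}\}$ and $\mathbb E(a^2|a\ge\lambda)=1+\lambda\mu\le1+\mu^2$. Integrating the Gaussian density over $[\lambda,\lambda+1]$ shows that

$$\log(1/\alpha_0)\le\lambda^2+2\le5\mu^2\le d. \tag{9}$$

For a unit vector $\theta\in\mathbb R^d$, let $\zeta$ have the conditional law $N(a\theta/2,\ I-\theta\theta^T/4)$ given $a$. Unconditionally, $\zeta\sim N(0,I_d)$ for every $\theta$. Let $\nu_\theta$ be the law of $\zeta$ given $a\ge\lambda$. Then

$$N(0,I_d)\ge\alpha_0\nu_\theta . \tag{10}$$

**Lemma 3.** *(i) Under $\nu_\theta$, we have $\Pr(\|\zeta\|>3\sqrt d)\le e^{-d}$ and $\mathbb E(\zeta\mathbf 1\{\|\zeta\|\le3\sqrt d\})=\mu'\theta$, where $\mu'\ge\mu/4$ does not depend on $\theta$.*

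*(ii) For every orthogonal projection $\Pi$, the relative entropy between the laws of $\Pi\zeta$ under $\nu_\theta$ and $\nu_{\theta'}$ is at most $\mu^2\|\Pi(\theta-\theta')\|^2$.*

**Proof.** (i) Gaussian concentration bounds the tail under $N(0,I_d)$ by $e^{-2d}$. The first claim follows from (9) and (10). By rotational symmetry, the truncated mean is $\mu'\theta$ with $\mu'$ independent of $\theta$. The variable $\theta^T\zeta$ has mean $\mu/2$ and second moment at most $1+\mu^2/4\le2\mu^2$. The Cauchy–Schwarz inequality gives $\mu'\ge\mu/2-\sqrt2\mu e^{-d/2}\ge\mu/4$.

(ii) Consider two Gaussian laws whose covariances lie between $\frac34I$ and $I$. The formula for their relative entropy, together with $x-1-\log x\le(x-1)^2$ for $x\ge3/4$, gives the bound

$$\tfrac23\|m_1-m_2\|^2+\|\Sigma_1-\Sigma_2\|_F^2$$

in terms of their means $m_i$ and covariances $\Sigma_i$. Apply this on the range of $\Pi$, conditionally on $a$. With $r=\|\Pi(\theta-\theta')\|$, the means differ by $|a|r/2$, and the covariances differ by at most $r/2$ in the Frobenius norm. The conditional relative entropy is thus at most $(a^2/6+1/4)r^2$. The law of $a$ is the same in both cases, so convexity gives the bound $(\mu^2/6+5/12)r^2\le\mu^2r^2$. ∎

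Next, we link $T$ hidden directions, where $1\le T\le R^2$. Let $n=Td$, write $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^d$, and take $\theta_1,\dots,\theta_T\in\{\pm d^{-1/2}\}^d$. Define

$$\rho_t=\sqrt{1+\|x_t\|^2},\qquad \Psi_t=x_t/\rho_t,\qquad q_t=\theta_t^T\Psi_t,\qquad q_0=1 .$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\Lambda(q)=\chi(4q-1)$ and $Z_t=\sum_{r\ge t}\chi(8q_r-1)^2$.

A sample is $\xi=(\zeta_1,\dots,\zeta_T)$, and the target law is $P=\nu_{\theta_1}\otimes\dots\otimes\nu_{\theta_T}$. With $v_t=\zeta_t\mathbf 1\{\|\zeta_t\|\le3\sqrt d\}/\mu'$, set

$$F(x)=2T+18R+\sum_{t=1}^T\Big(\frac{\rho_t}{6}-\Lambda(q_{t-1})(1+q_t)\Big),$$

$$F_\xi(x)=F(x)+\sum_{t=1}^T\Lambda(q_{t-1})\big(1-\chi(Z_t)\big)(\theta_t-v_t)^T\Psi_t . \tag{11}$$

Lemma 3 gives $\mathbb E_PF_\xi=F$ and $\|v_t\|\le17R$.

**Lemma 4.** *There is an absolute constant $C\ge1$ such that the following hold.*

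*(i) For every $\xi$, we have $F_\xi\ge0$, $F_\xi(0)\le C(T+R)$, $\|\nabla F_\xi\|\le CR$ and $\|\nabla^2F_\xi\|\le CR$.*

*(ii) If $q_T<1/2$, then $\|\nabla F(x)\|>1/48$.*

*(iii) On the open set where $q_r<1/8$ for all $r\ge t$,*

$$F_\xi(x)=A_t(x)-\Lambda(q_{t-1})\,v_t^T\Psi_t, \tag{12}$$

*where $A_t$ is a smooth function on $\mathbb R^n$ determined by the $\theta_r$ and $v_r$ with $r<t$.*

**Proof.** (i) The first two derivatives of $\rho_t$ and $\Psi_t$ are bounded by absolute constants. Each term of $F$ involves at most two consecutive blocks. Hence $\|\nabla F\|=O(\sqrt T)=O(R)$ and $\|\nabla^2F\|=O(1)$.

The $t$-th summand in (11) and its derivatives vanish unless $q_{t-1}>1/4$ and $q_r<1/4$ for all $r\ge t$. At any point, this holds for at most one $t$. The function $Z_t$ is a sum over distinct blocks, so $\|\nabla Z_t\|=O(\sqrt{Z_t})$ and $\|\nabla^2Z_t\|=O(1)$. As $\chi$ is constant on $[1,\infty)$, the first two derivatives of $\chi(Z_t)$ are $O(1)$. The sum in (11) therefore has absolute value at most $18R$, and its first two derivatives are $O(R)$. Since $F\ge18R$, all four bounds follow.

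(ii) Let $t$ be the first index with $q_t<1/2$, so that $\Lambda(q_{t-1})=1$. Omitting the index $t$ on the right, we have

$$\nabla_{x_t}F=\frac{\Psi}{6}-\frac{B}{\rho}(\theta-q\Psi),\qquad B=1+\Lambda'(q)(1+q_{t+1})\ge1,$$

with $B=1$ if $t=T$. Since $\|\Psi\|^2=1-\rho^{-2}$,

$$(\Psi-\theta)^T\nabla_{x_t}F=\frac{\|\Psi\|^2-q}{6}+\frac B\rho\Big(1-q^2-\frac q{\rho^2}\Big).$$

The last bracket is at least $1/4$ if $q\ge0$, and at least $\rho^{-2}$ if $q<0$. If $\rho\ge2$, the first term is at least $1/24$ and the second is positive. If $\rho<2$, their sum is at least $-1/12+1/8=1/24$. The claim follows from $\|\Psi-\theta\|<2$.

(iii) On this set, $\Lambda(q_r)=0$ and $\chi(8q_r-1)=0$ for all $r\ge t$. In particular, $Z_t=0$. The remaining occurrences of $\theta_t$ are $-\Lambda(q_{t-1})q_t$ in $F$ and $\Lambda(q_{t-1})q_t$ in the sum in (11), and they cancel. ∎

The environment keeps a *counter*, which starts at $1$. Suppose that a list is submitted while the counter equals $t$. If it contains a point with $q_t\ge1/8$, the counter is increased by one before the reply is generated. We use two sampling scenarios.

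- **Scenario A.** Here $\alpha_0=\alpha$. When the counter equals $t\le T$, the training law is $P$ with its $t$-th factor replaced by $N(0,I_d)$. The last of these laws is kept once the counter exceeds $T$. By (10), Assumption 2 holds, and there are at most $T$ regimes.
- **Scenario B.** Here $\alpha_0$ is arbitrary. A training sample is drawn from $P$ with probability $\alpha$, and otherwise has the zero loss. Assumption 2 holds with one regime.

The *cost* of a value request is its number of points. The cost of a training request is $0$ in Scenario A and $\alpha d$ in Scenario B. Put

$$m\triangleq\frac{d^2}{2^{14}\mu^2}\ \ge\ \frac{dR^2}{2^{14}}. \tag{13}$$

**Lemma 5.** *Let $\theta_1,\dots,\theta_T$ be independent and uniform. In either scenario, consider a method that submits at most $e^{d/256}$ points and has total cost at most $Tm/2$. Its output satisfies $q_T\ge1/2$ with probability at most $1/2$.*

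**Proof.** We may fix the random seed of the method. For a point independent of $\theta_t$, Hoeffding's inequality gives

$$\Pr(q_t\ge1/8)\le e^{-d/128}. \tag{14}$$

We first pass to a modified experiment. While the counter equals $t$, which we call *stage $t$*, replies are computed from the right side of (12), with $v_t$ replaced by $\zeta_t/\mu'$. Zero losses are unchanged. The experiment stops if the counter reaches $T+1$.

Call the experiment *exceptional* if one of the following happens:

- a list submitted with the counter at $t$, before its update, has a point with $q_r\ge1/8$ for some $r>t$;
- a sample used in some stage $t$ has $\|\zeta_t\|>3\sqrt d$.

The lists submitted while the counter is below $r$ are independent of $\theta_r$. By (14) and the tail bounds in Lemma 3, the experiment is exceptional with probability at most

$$Te^{-d/256}+e^{d/256-d}\le1/4.$$

Here we used $T\le R^2\le2d$ and took $R_0$ large. Otherwise, Lemma 4(iii) shows that the modified and true experiments agree until the former stops. An output with $q_T\ge1/2$ then requires all $T$ stages to be completed.

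Call a stage *cheap* if it is completed and the requests answered in it have total cost at most $m$. We claim that each stage is cheap with probability at most $1/8$.

Condition on $\theta_1,\dots,\theta_{t-1}$ and on the history up to the start of stage $t$, including any list that awaits a reply. The vector $\theta\triangleq\theta_t$ is still uniform. Continue the experiment with the counter frozen at $t$. End it when the method submits its output, or a list whose cost would bring the total for this stage above $m$. Let $Y$ be the resulting transcript, including this last list, and let $\mathbb P_\theta$ be its law given $\theta$. If stage $t$ is cheap, then $Y$ contains a point with $q_t\ge1/8$.

Let $\theta^{(i)}$ be $\theta$ with its $i$-th sign reversed. The reply to a value request with $j$ points depends on $\zeta_t$ only through $\Pi\zeta_t$, where $\Pi$ is determined by the past and has rank at most $j$. Its other ingredients are independent of $\theta$ and $\zeta_t$. By Lemma 3(ii), the relative entropies of this reply under $\theta$ and $\theta^{(i)}$ sum over $i$ to at most

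$$\mu^2\sum_{i=1}^d\|\Pi(\theta-\theta^{(i)})\|^2=\frac{4\mu^2}{d}\operatorname{tr}\Pi\le\frac{4\mu^2}{d}\,j .$$

In Scenario A, the law of a training reply does not depend on $\theta$, because $\zeta_t\sim N(0,I_d)$. In Scenario B, convexity and the choice $\Pi=I$ bound the corresponding sum by $(4\mu^2/d)\alpha d$. In every case, the sum is at most $4\mu^2/d$ times the cost. The chain rule gives

$$\sum_{i=1}^d\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le4\mu^2m/d .$$

Let $s_1,\dots,s_d$ be the signs of $\theta$, and let $\mathcal I$ denote mutual information. Independence of the signs and convexity of relative entropy give

$$\mathcal I(\theta;Y)\le\sum_{i}\mathcal I\big(s_i;Y\,\big|\,(s_l)_{l\ne i}\big)\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le\frac d{2^{12}} .$$

Let $p$ be the probability that $Y$ contains a point with $q_t\ge1/8$. If $Y$ and $\theta$ were independent, this event would have probability at most $e^{-d/256}$, by (14). Data processing therefore gives $\mathcal I(\theta;Y)\ge pd/256-\log2$. For $d\ge2^{12}$, we obtain $p\le1/8$, which proves the claim.

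If all stages are completed at total cost at most $Tm/2$, then at least $T/2$ of them are cheap. By Markov's inequality, this has probability at most $1/4$. Adding the probability of an exceptional experiment proves the lemma. ∎

We can now state the lower bounds. Call a method *reliable* if it returns $\hat w$ with $\|\nabla f(\hat w)\|\le\varepsilon$ with probability at least $2/3$ on every problem that satisfies Assumptions 1 and 2 and has at most $S$ regimes. This is required in every dimension, and budgets are taken uniformly over the dimension. As in Section 2, samples are discarded after their request.

**Theorem 3.** *There are absolute constants $c,c_0>0$ with the following property. Let $S\in\mathbb N\cup\{\infty\}$ and*

$$0<\alpha\le1/2,\qquad G^2\le L\Delta,\qquad \varepsilon\le c_0G^3/(L\Delta). \tag{15}$$

*(i) A reliable method that submits at most $\exp(c\ell G^2/\varepsilon^2)$ points needs at least $c\min\{S,\kappa\}\,\ell G^4/\varepsilon^4$ target values.*

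*(ii) A reliable method whose number of submitted points is bounded independently of $n$ needs at least $c\kappa G^2/(\alpha\varepsilon^2)$ training samples, even if $S=1$.*

**Proof.** With $C$ from Lemma 4, set

$$R=\frac{G}{96C\varepsilon},\qquad T^*=\Big\lfloor\frac{\kappa}{96C}\Big\rfloor,\qquad f_\xi(w)=\frac{48\varepsilon G}{L}\,F_\xi\Big(\frac{Lw}{G}\Big).$$

By (15), $1/c_0\le G/\varepsilon\le\kappa\le c_0G^2/\varepsilon^2$. For small $c_0$, this gives $R\ge R_0$ and $1\le T^*\le R^2$.

For $T\le T^*$, Lemma 4(i) gives $\|\nabla f_\xi\|\le G/2$, $\|\nabla^2f_\xi\|\le L/2$ and

$$f_\xi(0)\le\frac{\Delta}{2}+\frac{G^2}{2L}\le\Delta .$$

Thus Assumption 1 holds. By Lemma 4(ii), $\|\nabla f(w)\|\le\varepsilon$ forces $q_T\ge1/2$ at $Lw/G$. Lemma 5 shows that a reliable method submitting at most $e^{d/256}$ points must have a cost budget above $Tm/2$.

For (i), use Scenario A with $T=\min\{S,T^*\}$. By (9), $d\ge\ell R^2/5$, so the restriction on the number of points holds for small $c$. The cost equals the number of target values, and (13) gives $m\ge\ell R^4/(5\cdot2^{14})$.

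For (ii), use Scenario B with $T=T^*$. As $\alpha_0\to0$, both $d$ and $m$ tend to infinity. Choose $\alpha_0$ so small that the method submits at most $\min\{e^{d/256},Tm/4\}$ points. Its budget of training samples must then exceed

$$\frac{Tm}{4\alpha d}\ge\frac{T^*R^2}{2^{16}\alpha}.$$

This proves both statements. ∎

Combining the upper and lower bounds gives the main result.

**Theorem 4.** *Suppose that (15) holds with a sufficiently small absolute constant $c_0$. Among reliable methods that submit at most $\exp(c\ell G^2/\varepsilon^2)$ points, the least possible number of tests is*

$$\Theta\big(\min\{S,\kappa\}\,\ell G^4/\varepsilon^4\big).$$

*The same formula holds for the number of target values. For $S=\infty$, Algorithm 1 is optimal up to constants in both tests and training samples.*

**Proof.** The lower bounds are those of Theorem 3. For the upper bounds, use Corollary 2(i) if $S\le\kappa$. Otherwise, use Theorem 1 with accuracy $\varepsilon/3$ and Markov's inequality. Under (15), we have $1\le\kappa\le G^2/\varepsilon^2$, so both methods submit a number of points that is polynomial in $G/\varepsilon$ and $1/\alpha$. This number is below $\exp(c\ell G^2/\varepsilon^2)$ when $c_0$ is small enough. ∎

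By Corollary 2(ii), the rule that samples are discarded cannot be removed from Theorem 4. Under (15) and unrestricted changes of the bias, storage reduces the number of tests by a factor of order at least $\kappa$.

## 5 Conclusion

For smooth Lipschitz losses satisfying Assumption 1, non-monotone tests on single additional samples correct any sampling bias that retains a fraction $\alpha$ of the target distribution. They need neither a full sample nor an unbiased gradient, and their number does not depend on the dimension. Under the restrictions of Theorem 4, this number is determined up to constants, and exact loss values do not improve on the one-bit outcomes.

The results concern oracle complexity. The constants are large, and the small probe radius presumes exact evaluation of individual losses. Algorithm 2 uses a polynomial number of training samples that exceeds the lower bound of Theorem 3(ii). Whether both resources can be optimal at once for a fixed bias remains open, as does the extension to unbounded gradients.
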